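# Gated Inference with Activations Proportional to Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A battery-powered sensor pays mainly for switching its radio on, so a gated network is judged by how many devices transmit. We bound this number by mutual information. Take any stochastic encodings $Z_k$ of $K$ arbitrarily dependent observations $X_k$. We construct gates that act on a single instance and activate at most $4\sum_k I(X_k;Z_k)$ devices on average. They let the fusion center predict every target with no larger squared error or cross-entropy than it could from the encodings. If the data distribution is known and devices hear earlier transmissions, $\lceil\log_2K\rceil$ rounds give the bound $8I(X;Z)$, which counts redundant information once. With larger absolute constants, the same bounds hold for the number of payload bits. With $r$ rounds the overhead is $O(K^{1/r})$, which is optimal up to a factor $O(\log K)$. For independent devices, one round matches any block code, of any delay, within a constant factor of its rate. We assume shared randomness and an unrestricted fusion rule, and we do not charge for silence, listening, or the identity of a sender.

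## 1 INTRODUCTION

We study how many devices in a sensor network must transmit for a central node to predict accurately. In low-power networks much of the energy of a transmission is spent on activation, whatever the length of the message. Zhu et al. (2019) therefore train a gate on each device, which decides from local data alone whether to transmit. They identify two kinds of data that should be withheld: data that is uninformative, and data that another device makes redundant. Their experiments show substantial savings. Their analysis concerns parameter recovery and leaves open how many activations an inference task requires.

Information theory has a natural candidate for the answer. Suppose each device produces a noisy encoding of its observation. When many instances are coded together, communicating the encodings costs their mutual information with the data, and redundancy among devices is not charged (Berger, 1978; Tung, 1978). This cost can stay bounded as the network grows, since each of $K$ devices may contribute only $1/K$ of a bit.

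A device handling a single instance cannot send $1/K$ of a bit. It either transmits or stays silent. Nor can the fusion center cheaply reproduce the encodings: for total information $I$, this can require $\sqrt{KI}/2$ activations (Theorem 5.2).

We show that the information cost nevertheless bounds the number of activations, up to an absolute constant. The idea is to give up reproducing the encodings. It is enough to estimate every function of them without bias and without added variance. In a model with shared randomness, unrestricted fusion and free silence, we prove the following.

1. **Uninformative data is free.** Without communication among devices, $4\sum_kI(X_k;Z_k)$ activations suffice, with no increase in squared error or cross-entropy (Theorem 4.1). The devices may be arbitrarily dependent.
2. **Redundant data is free with feedback.** For a known distribution, $r$ rounds in which devices hear earlier transmissions need at most $4K^{1/r}I(X;Z)$ activations (Theorem 4.2). The factor $K^{1/r}$ is necessary up to $O(\log K)$ (Theorem 5.1). In particular, one round cannot screen redundancy in general.
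3. **Delay buys little for independent devices.** Any block code of sum rate $R$ is then matched on a single instance with $4R$ activations. For a Naive Bayes model with $M$ classes, $8(R+\log M)$ activations suffice in $\lceil\log_2K\rceil$ rounds (Theorem 4.3).

Each upper bound has a version, with a larger absolute constant, that also bounds the payload bits. Classification error is preserved within a factor $1+\epsilon$ at $O(\epsilon^{-2})$ times the cost. These are communication guarantees, and we do not claim that the fusion rule is efficiently computable.

## 2 RELATED WORK

Gating originates in the censoring literature. Rago et al. (1996), Tay et al. (2007) and Appadwedula et al. (2008) analyze censoring for binary hypotheses with conditionally independent observations. Blum and Sadler (2008) save transmissions by ordering them. Without conditional independence, optimal decentralized detection is NP-hard (Tsitsiklis and Athans, 1984). Our bounds apply to arbitrary dependence and arbitrary targets.

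The closest earlier results compare noise with erasure. Samorodnitsky (2016) and Polyanskiy and Wu (2017) show that independent noisy channels carry no more information about a target than erasure channels do. The erasure channel must reveal each input with probability equal to the noisy channel's contraction coefficient. Ben-David and Blais (2020) deduce that nonadaptive noisy and exact queries are equally powerful for Boolean functions, up to a constant factor. Pednekar and Podder (2026) study the adaptive version.

Those erasures ignore the data, and the contraction coefficient is a worst-case quantity, comparable to the squared Hellinger diameter of the channel (Ordentlich and Polyanskiy, 2022). For example, the channel $Z_k=\theta X_k+N_k$ with Gaussian noise and unrestricted real input has coefficient one for every $\theta>0$. The comparison then activates all $K$ devices, however small the information. Our gates depend on the data and pay the divergence at the input actually observed. This is what yields bounds in terms of mutual information and allows redundancy to be removed.

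One-shot channel simulation reproduces an encoding with its mutual information plus an additive overhead (Harsha et al., 2010; Li and El Gamal, 2018; Li, 2026). Applied to each device, it pays this overhead $K$ times. Li and Anantharam (2021) give a one-shot Berger–Tung bound. Braverman and Oshman (2015) separate information from communication for many players when silence is not free. We use channel simulation as a subroutine, but our bounds have no additive term per device.

Finally, our benchmark is the distributed information bottleneck. It is the exact asymptotic limit for cross-entropy under conditional independence (Courtade and Weissman, 2014), and its variational forms are standard training objectives (Alemi et al., 2017; Estella Aguerri and Zaidi, 2021). Theorem 4.1 converts encoders trained in this way into gates.

## 3 PROBLEM FORMULATION

There are $K\ge2$ devices. Device $k$ observes $X_k$, and the fusion center predicts a target $Y$. We write $X=(X_1,\dots,X_K)$. All spaces are standard Borel, logarithms are natural unless marked, and $D(\cdot\|\cdot)$ is relative entropy.

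**Gated Protocols:** All parties share a random seed independent of $(X,Y)$, and devices may also use private coins. In each of $r$ rounds, a device either stays silent or sends a message. Its action may depend on its observation, its coins, the seed and the transmissions of earlier rounds. The *transcript* $T$ consists of the seed, the messages, and who sent them in which round. For $r=1$ no device hears another, as in Zhu et al. (2019).

**Cost:** Each transmission is one *activation*, and $B$ denotes the expected number of activations. When messages are prefix-free binary strings, their total length is the *payload*. Silence, listening and sender identities are free, as with preassigned time slots. Naming the sender explicitly would add $\lceil\log_2K\rceil$ bits per activation.

**Risk:** For an observation $O$, let $\mathrm{Risk}(O)$ be the least expected loss of any predictor of $Y$ from $O$. The loss is either squared error, for a square-integrable vector $Y$, or cross-entropy, for a finite label $Y$.

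### 3.1 Stochastic Encoders

An *encoder* is a tuple of kernels $W_k(\cdot|x_k)$. On input $x$ it produces independent outputs $Z_k\sim W_k(\cdot|x_k)$, collected in $Z$. Its two information costs are

$$I_{\rm sum}=\sum_{k=1}^K I(X_k;Z_k),\qquad I_{\rm joint}=I(X;Z)\le I_{\rm sum}.$$

The second is the Berger–Tung sum rate, and the difference between the two is the redundancy.

**Definition.** A protocol *dominates* an encoder if, for every bounded measurable function $\psi$ of $Z$, there is a function $\hat\psi$ of the transcript such that for every input $x$,

$$\mathbb E[\hat\psi(T)\mid x]=\mathbb E[\psi(Z)\mid x],\qquad \mathrm{Var}(\hat\psi(T)\mid x)\le \mathrm{Var}(\psi(Z)\mid x).$$

The definition involves neither a target nor a data distribution, so its consequences hold for all of them.

**Lemma 3.1.** *Suppose a protocol dominates an encoder.*

*(a) For every law of $(X,Y)$ and either loss, $\mathrm{Risk}(T)\le\mathrm{Risk}(Z)$.*

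*(b) For any input laws $P,P'$, the induced laws satisfy $D(P_T\|P'_T)\ge D(P_Z\|P'_Z)$. Hence $I(Y;T)\ge I(Y;Z)$ for every target $Y$.*

*(c) Let $c(Z)$ be a classifier with finitely many classes and let $0<\epsilon\le1$. From $\lceil64/\epsilon^2\rceil$ independent parallel runs of the protocol, one can form a randomized classifier $\hat c$ such that for all $x$ and $y$,*
$$\Pr(\hat c\ne y\mid x)\le(1+\epsilon)\Pr(c(Z)\ne y\mid x).$$

All proofs are in the appendix.

### 3.2 Exactness of Training with Gaussian Noise

Gaussian encoders give the simplest instance of our method. Let $N_1,\dots,N_K$ be independent standard Gaussian vectors.

**Lemma 3.2.** *The encoder $Z_k=m_k(x_k)+N_k$ is dominated by the one-round protocol in which device $k$ independently sends $m_k(x_k)$ with probability $1-e^{-\|m_k(x_k)\|^2}$.*

This has a consequence for training. Zhu et al. (2019) transmit $h_kg_k$, where $h_k$ is a compression function and $g_k=(w_k^Tx_k+b_k)_+$. They relax the activation count to $\sum_kg_k$. Scaling $g_k$ down and $h_k$ up reduces this penalty without changing any activation. Adding noise and normalizing $h_k$ gives a relaxation with no gap.

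**Corollary 3.3.** *Let each $h_k$ range over any fixed family of maps into a Euclidean unit sphere. For every law of $(X,Y)$ and every $\lambda>0$,*

$$\inf_{h,w,b}\Big\{\mathrm{Risk}\big((h_kg_k)_k\big)+\lambda\sum_k\Pr(g_k>0)\Big\}=\inf_{h,w,b}\Big\{\mathrm{Risk}\big((h_kg_k+N_k)_k\big)+\lambda\sum_k\mathbb E\big[1-e^{-g_k^2}\big]\Big\}.$$

*Moreover, take any parameters and lower each $b_k$ by the square root of an independent unit exponential variable. The expected left objective of the result is at most the right objective of the original parameters.*

## 4 ANALYSIS

We now treat arbitrary encoders. Each device has a *reference* law $Q_k$ for its encoding, which represents what the fusion center would expect without hearing from it. We measure departure from the reference by

$$\rho(P,Q)=\int\frac{(dP-dQ)^2}{\max(dP,dQ)}.$$

This lies between one and four times $\int(\sqrt{dP}-\sqrt{dQ})^2$. Taylor's theorem gives $t\log t-t+1\ge(t-1)^2/(2\max(1,t))$, and hence

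$$\rho(P,Q)\le2D(P\|Q).\tag{4.0.1}$$

Throughout, $C$ denotes an absolute constant.

**Theorem 4.1.** *Fix any encoder and any references. Write $\rho_k(x_k)=\rho(W_k(\cdot|x_k),Q_k)$ and $D_k(x_k)=D(W_k(\cdot|x_k)\|Q_k)$.*

*(a) There is a one-round protocol that dominates the encoder and activates device $k$ with probability $\min\{1,2\rho_k(x_k)\}\le4D_k(x_k)$.*

*(b) There is a one-round protocol that dominates the encoder and in which both the activation probability and the expected payload of device $k$ are at most $CD_k(x_k)$.*

*In particular, if $Q_k$ is the law of $Z_k$, then (a) gives $B\le4I_{\rm sum}$. Likewise, (b) gives at most $CI_{\rm sum}$ activations and payload bits in expectation.*

**Remark:** The gate of Lemma 3.2 lets the fusion center integrate against $Q_k$ when the device is silent. Its cost is governed by a $\chi^2$ divergence, which is infinite whenever $W_k(\cdot|x_k)$ omits a set of positive $Q_k$-measure, however small. In Theorem 4.1(a), silence stands instead for *two public samples* from $Q_k$. The device vetoes samples that are implausible for its input. Averaging two samples halves the variance, and this slack pays for an occasional correction that removes the bias.

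**Remark:** The theorem characterizes the optimal one-round budget. Given its seed, a one-round protocol is itself an encoder. If its reference is the point mass on silence, a device active with probability $p$ has $\rho=p+p^2\le2p$. Fix a target risk, and let $\rho^*$ be the infimum of $\mathbb E\sum_k\rho_k$ over seed-dependent encoders and references that achieve it. The infimal one-round budget then lies in $[\rho^*/2,\,2\rho^*]$.

We next remove redundancy. Domination holds for every choice of reference, so each reference can be updated using what other devices have already sent.

**Theorem 4.2.** *Fix any law $P$ of $X$ and any encoder with $I_{\rm joint}<\infty$. For every $r\ge1$ there is an $r$-round protocol, depending on $P$, that dominates the encoder, activates each device at most once, and has*

$$B\le4K^{1/r}I_{\rm joint}.$$

*Another such protocol uses at most $CK^{1/r}I_{\rm joint}$ activations and payload bits in expectation.*

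*There is also a dominating $K$-round protocol with $B\le4I_{\rm joint}$. If it is designed for a model $P'$ and run on data from $P$, it still dominates the encoder, and $B\le4(I_{\rm joint}+D(P\|P'))$.*

Thus $\lceil\log_2K\rceil$ rounds give $B\le8I_{\rm joint}$.

We finally compare with codes that may wait for many instances. A *block code* of length $n$ and sum rate $R$ acts on $n$ independent copies of $(X,Y)$. Each device maps its $n$ observations to a message, and the tuple of messages takes at most $e^{nR}$ values. A decoder predicts all $n$ targets. The loss of the code is its expected loss averaged over the $n$ instances.

**Theorem 4.3.** *Suppose a block code of any length has sum rate $R$ and loss $\ell$, in squared error or cross-entropy.*

*(a) If $X_1,\dots,X_K$ are independent, there is a one-round protocol on a single instance with risk at most $\ell$ and $B\le4R$.*

*(b) If $X_1,\dots,X_K$ are independent given a latent variable $V$, there is a $\lceil\log_2K\rceil$-round protocol on a single instance with risk at most $\ell$ and $B\le8(R+I(X;V))$.*

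*With absolute constants in place of $4$ and $8$, the bounds can be made to hold for the expected payload as well.*

For Naive Bayes with $M$ classes, take $V=Y$, so that $I(X;V)\le\log M$.

## 5 LOWER BOUNDS

### 5.1 Feedback is needed to screen redundancy

**Theorem 5.1.** *Let $K=L^r$ for integers $L\ge3$ and $r\ge1$. There is a law of $X\in\{0,1\}^K$ with $H(X)\le3\log K$, and a binary label determined by $X$, on which every $r$-round protocol has classification error at least $1/2-B/L$.*

Here the encoder $Z=X$ has zero error and $I_{\rm joint}\le3\log K$, yet error $1/4$ requires $B\ge K^{1/r}/4$. So Theorem 4.2 is tight up to $O(\log K)$. For $r=1$, the whole network holds $O(\log K)$ bits of information, and a quarter of its devices must still transmit on average.

### 5.2 Limits for any number of rounds

**Theorem 5.2.** *In (a) and (b), let the $X_k$ be independent uniform signs, and let $Z_k$ be $X_k$ flipped with probability $(1-\theta)/2$, where $0<\theta\le1$. Write $I=I_{\rm sum}=I_{\rm joint}$.*

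*(a) Every dominating protocol has $B\ge K\theta^2/2=(1-O(\theta^2))I$.*

*(b) Every protocol from which the fusion center can generate $\hat Z$, with $(X,\hat Z)$ distributed as $(X,Z)$, has $B\ge\sqrt{KI}/2$.*

*(c) For even $K$, there is a source on which block codes of sum rate $1+\log K$ have vanishing classification error, while every protocol with error at most $1/4$ has $B\ge K/16$.*

By (a), the best constant in the bound $B\le4I_{\rm sum}$ lies between $1$ and $4$. Part (b), which adapts an example of Gavinsky et al. (2019), shows that exact simulation of the encodings cannot give our theorems. Part (c), which uses the codes of Körner and Marton (1979), shows that $I(X;V)$ cannot simply be dropped from Theorem 4.3.

## 6 CONCLUSION

With shared randomness, free silence and unrestricted fusion, any stochastic encoder can be replaced by gates whose expected activations are proportional to its information cost. The relevant cost is the sum of the local informations when devices cannot hear one another. It becomes the joint information after logarithmically many rounds of feedback designed for the data distribution. Determining the best constant, and finding model classes for which the fusion rule is efficiently computable, remain open.

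## References

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. (2017). Deep variational information bottleneck. In *ICLR*.

Appadwedula, S., Veeravalli, V. V., and Jones, D. L. (2008). Decentralized detection with censoring sensors. *IEEE Trans. Signal Processing*, 56(4).

Ben-David, S. and Blais, E. (2020). A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*. arXiv:2002.10809.

Berger, T. (1978). Multiterminal source coding. In *The Information Theory Approach to Communications*. Springer.

Blum, R. S. and Sadler, B. M. (2008). Energy efficient signal detection in sensor networks using ordered transmissions. *IEEE Trans. Signal Processing*, 56(7).

Braverman, M. and Oshman, R. (2015). On information complexity in the broadcast model. In *PODC*.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 22(4).

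Courtade, T. A. and Weissman, T. (2014). Multiterminal source coding under logarithmic loss. *IEEE Trans. Inf. Theory*, 60(1).

Estella Aguerri, I. and Zaidi, A. (2021). Distributed variational representation learning. *IEEE Trans. Pattern Anal. Mach. Intell.*, 43(1).

Gavinsky, D., Lee, T., Santha, M., and Sanyal, S. (2019). A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP*.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2).

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56(1).

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47.

Körner, J. and Marton, K. (1979). How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 25(2).

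Li, C. T. (2026). The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.

Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 67(5). arXiv:1812.03616.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64(11).

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64(8).

Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 68(3). arXiv:2010.01987.

Pednekar, S. and Podder, S. (2026). Composition theorem for randomized query complexity. arXiv:2611.08574.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

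Rago, C., Willett, P., and Bar-Shalom, Y. (1996). Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Trans. Aerosp. Electron. Syst.*, 32(2).

Samorodnitsky, A. (2016). On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 62(10).

Tay, W. P., Tsitsiklis, J. N., and Win, M. Z. (2007). Asymptotic performance of a censoring sensor network. *IEEE Trans. Inf. Theory*, 53(11).

Tsitsiklis, J. N. and Athans, M. (1984). On the complexity of decentralized decision making and detection problems. In *IEEE CDC*.

Tung, S.-Y. (1978). *Multiterminal Source Coding*. PhD thesis, Cornell University.

Wagner, A. B. and Anantharam, V. (2008). An improved outer bound for multiterminal source coding. *IEEE Trans. Inf. Theory*, 54(5).

Zhu, P., Acar, D. A. E., Nan, F., Jain, P., and Saligrama, V. (2019). Cost aware inference for IoT devices. In *AISTATS*, PMLR 89.

## APPENDIX: PROOFS

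### A.1 Composing gates

We write $\mu\phi=\int\phi\,d\mu$. A device's *local transcript* consists of its part of the seed together with its message or silence. A *valid gate* for a kernel $W$ is a transmission rule, together with a finite signed measure $\mu$ of total mass one determined by the local transcript. It must satisfy, for every input $x$ and bounded $\phi$,

$$\mathbb E[\mu\phi\mid x]=W(\cdot|x)\phi,\qquad\mathrm{Var}(\mu\phi\mid x)\le\mathrm{Var}_{W(\cdot|x)}\phi.\tag{A.1}$$

Since $\mu$ has mass one, it suffices to check (A.1) when $W(\cdot|x)\phi=0$. Densities below are chosen jointly measurable in the input, as is possible on standard Borel spaces.

**Lemma A.1.** *Suppose that, in a fixed order, each device $k$ uses a valid gate for $W_k$ with fresh randomness. The gate may be chosen as a function of the earlier local transcripts $T_{<k}$. Then the protocol dominates the encoder, and the same holds for every initial segment of the devices.*

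*Proof.* Set $\hat\psi=(\mu_1\otimes\dots\otimes\mu_K)\psi$. Fix $x$, draw $Z$ independently of the protocol, and define

$$H_k=(\mu_1\otimes\dots\otimes\mu_k\otimes\delta_{Z_{k+1}}\otimes\dots\otimes\delta_{Z_K})\psi.$$

Then $H_0=\psi(Z)$ and $H_K=\hat\psi$. Given $T_{<k}$ and $Z_{>k}$, we have $H_{k-1}=\phi(Z_k)$ and $H_k=\mu_k\phi$ for one fixed bounded function $\phi$. By (A.1), their conditional means agree and the conditional second moment of $H_k$ is no larger. By induction, every $H_k$ is square integrable, $\mathbb EH_K=\mathbb EH_0$, and $\mathbb EH_K^2\le\mathbb EH_0^2$. The argument applies unchanged to an initial segment. ∎

### A.2 Proof of Lemma 3.1

**Squared error.** Given $X$, both $T$ and $Z$ are independent of $Y$. For a bounded vector-valued $\psi$, apply domination to each coordinate:

$$\mathbb E\|\hat\psi-Y\|^2=\mathbb E\big\|\mathbb E[\psi\mid X]-Y\big\|^2+\mathbb E\operatorname{tr}\mathrm{Cov}(\hat\psi\mid X)\le\mathbb E\|\psi-Y\|^2.$$

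Bounded functions are dense in $L^2$, which proves (a) for squared error.

**Part (b) and cross-entropy.** We pass from second moments to relative entropy as in Makur and Polyanskiy (2018). Let an observation $O$ have densities $a$ and $b$ under the input laws $P$ and $P'$. Put

$$J_O(t)=\int\frac{(a-b)^2}{ta+(1-t)b}.$$

Taylor's formula for $s\log s$ gives $D(P_O\|P'_O)=\int_0^1(1-t)J_O(t)\,dt$, including when the value is infinite.

Let a Bernoulli($t$) variable $U$ select $P$ when $U=1$ and $P'$ otherwise. Bayes' rule gives $\mathrm{Var}(\mathbb E[U\mid O])=t^2(1-t)^2J_O(t)$. The squared-error case with target $U$ therefore gives $J_T(t)\ge J_Z(t)$. Integrating proves the divergence inequality.

Taking $P=P_{X|Y=y}$ and $P'=P_X$ and averaging over $y$ gives $I(Y;T)\ge I(Y;Z)$. The optimal cross-entropy from $O$ is $H(Y|O)$, so (a) follows for this loss too.

**Part (c).** Let $\psi$ be the one-hot encoding of $c(Z)$. Average $\hat\psi$ over $n=\lceil64/\epsilon^2\rceil$ runs, and let $z$ be the Euclidean projection of the average onto the probability simplex. Put $\delta=\epsilon/16$. If some $z_j>1/2$, move mass $\min(\delta,1-z_j)$ to coordinate $j$, taking it proportionally from the others. Draw $\hat c$ from the resulting distribution.

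Fix $x$ and $y$. Let $\pi=\mathbb E[\psi\mid x]$, $e=1-\pi_y$ and $\eta=\|z-\pi\|$. Projection does not increase the distance to $\pi$, so

$$\mathbb E\eta^2\le(1-\|\pi\|^2)/n\le2e/n.$$

Let $e'$ be the error probability given $z$. We use $(\eta-\delta)_+\le\eta^2/(4\delta)$ and distinguish three cases.

- If $z_y>1/2$, then $e'=(1-z_y-\delta)_+\le e+4\eta^2/\epsilon$.
- If $z_y\le1/2$ and $\eta\ge1/4$, then $e'\le1\le16\eta^2$.
- If $z_y\le1/2$ and $\eta<1/4$, then $e>1/4$. Hence $e'\le e+\eta+\delta\le(1+\epsilon/2)e+4\eta^2/\epsilon$.

In every case $e'\le(1+\epsilon/2)e+16\eta^2/\epsilon$. Taking expectations gives $\mathbb Ee'\le(1+\epsilon)e$. ∎

### A.3 Proofs of Lemma 3.2 and Corollary 3.3

Consider one device, with $W=N(m,I)$, $Q=N(0,I)$ and $p=1-e^{-\|m\|^2}$. Set $\mu=Q$ on silence and $\mu=Q+(W-Q)/p$ on activation. This is inverse-probability weighting (Horvitz and Thompson, 1952), and $\mathbb E[\mu\phi]=W\phi$.

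If $m=0$ the variance is zero. Otherwise the Cauchy–Schwarz bound of Chapman and Robbins (1951) gives

$$\mathrm{Var}(\mu\phi)=\frac{1-p}{p}(W\phi-Q\phi)^2\le\frac{1-p}{p}\,\chi^2(Q\|W)\,\mathrm{Var}_W\phi.$$

Since $\chi^2(Q\|W)=e^{\|m\|^2}-1=p/(1-p)$, the gate is valid. Lemma A.1 now proves Lemma 3.2.

For the corollary, take $m_k=h_kg_k$, so that $\|m_k\|=g_k$. Put independent unit exponentials $E_k$ in the seed, and activate device $k$ when $g_k>\sqrt{E_k}$. This is the event that $g_k'=(w_k^Tx_k+b_k-\sqrt{E_k})_+$ is positive, and it has probability $1-e^{-g_k^2}$ given $x_k$. Given $E_k$, the vector $h_kg_k'$ and the local transcript determine each other. Lemmas 3.2 and 3.1(a) now give the rounding claim. In particular, the left infimum is at most the right one.

Conversely, multiply every $(w_k,b_k)$ by $s\to\infty$. The smooth penalty stays at most $\sum_k\Pr(g_k>0)$. The noisy observation is equivalent to $(h_kg_k+N_k/s)_k$, which converges almost surely to $(h_kg_k)_k$. The upper limit of its risk is at most $\mathrm{Risk}((h_kg_k)_k)$. For squared error this follows from the density of bounded continuous predictors in $L^2$. For cross-entropy it follows from the lower semicontinuity of mutual information. ∎

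### A.4 Proof of Theorem 4.1

By Lemma A.1 it suffices to construct a valid gate for one device. Fix its input, and write $W$, $Q$, $\rho$ and $D$ for the corresponding quantities. Let $f$ and $q$ be the densities of $W$ and $Q$ with respect to $W+Q$. Define

$$u=q-\frac{(q-f)_+^2}{q}\quad(u=0\text{ where }q=0),\qquad\alpha=\int u\ge1-\rho.$$

Then $0\le u\le q$. We claim that $u\le2f$ and

$$(u-f)^2\le2\Big(f-\frac u2\Big)\frac{(f-q)^2}{\max(f,q)}.$$

Where $f\le q$, we have $f-u/2=f^2/(2q)$ and $u-f=f(q-f)/q$, so equality holds. Where $f>q$, we have $u=q$ and $f-u/2\ge f/2$. This proves the claim. By Cauchy–Schwarz,

$$\Big(\int(u-f)\phi\Big)^2\le2\rho\int\Big(f-\frac u2\Big)\phi^2.\tag{A.2}$$

When $\alpha>0$, let $Q'$ have density $u/\alpha$. The device *accepts* a sample $S\sim Q$ with probability $u(S)/q(S)$, using a private coin. Acceptance has probability $\alpha$, and an accepted sample has law $Q'$.

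**Part (a).** Let $p=\min(1,2\rho)$ and $s=1-p$. The seed contains two independent samples $S_1,S_2\sim Q$. An active device sends its input, from which the fusion center can compute $W$, $Q'$ and $p$.

If $p=1$, the device always transmits and $\mu=W$, which satisfies (A.1). Otherwise

$$s=1-2\rho\le(1-\rho)^2\le\alpha^2.$$

The device tests both samples. If it accepts both, it stays silent with probability $s/\alpha^2$. In all other cases it transmits. Thus it is silent with probability $s$, and given silence, $S_1$ and $S_2$ are independent with law $Q'$. Set

$$\mu=\tfrac12(\delta_{S_1}+\delta_{S_2})\ \text{ on silence},\qquad\mu=\frac{W-sQ'}{p}\ \text{ on activation}.$$

Both measures have mass one, and the first does not depend on the input. If $p=0$, then $W=Q=Q'$ and (A.1) is immediate.

For $0<p<1$, the mean of $\mu\phi$ is $sQ'\phi+(W-sQ')\phi=W\phi$. Suppose $W\phi=0$ and put $\Delta=Q'\phi$, so that $\alpha\Delta=\int(u-f)\phi$. Then

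$$\mathbb E(\mu\phi)^2=\frac s2\,Q'(\phi^2)+\Big(\frac s2+\frac{s^2}p\Big)\Delta^2.$$

We have $s\le\alpha$ and $s/2+s^2/p\le s/p\le\alpha^2/p$. Using (A.2) and $p=2\rho$,

$$\mathbb E(\mu\phi)^2\le\frac12\int u\phi^2+\frac{(\alpha\Delta)^2}{p}\le\frac12\int u\phi^2+\int\Big(f-\frac u2\Big)\phi^2=W(\phi^2).$$

So the gate is valid, and (4.0.1) gives $p\le4D$.

**A simulation fact.** We use the Poisson functional representation, in the form of Li and Anantharam (2021, Lemma 3 of the arXiv version, with $j=1$). For a reference $Q_0$, there is a public random sequence with the following property. For each $P_0\ll Q_0$, a sender can select an index $J$ whose entry $S$ has law $P_0$ and satisfies

$$\mathbb E[J\mid S]\le1+\frac{dP_0}{dQ_0}(S).$$

Two applications of Jensen's inequality give $\mathbb E\log J\le D(P_0\|Q_0)+\log2$. A positive integer $J$ has a prefix-free code of length at most $2\log_2J+1$. So a sample from $P_0$ can be conveyed in at most $3D(P_0\|Q_0)+3$ expected bits to a receiver who does not know $P_0$.

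**Part (b).** We first construct an unbiased gate with variance at most $10\,\mathrm{Var}_W\phi$. Each message begins with a constant number of bits identifying the cases and components that apply.

If $D=\infty$ there is no cost to bound, and the device sends its input, with $\mu=W$. If $D<\infty$ and $\rho>1/4$, the device conveys one sample from $W$, and $\mu$ is the point mass at that sample. Here $D>1/8$, so both costs are $O(D)$.

Now let $D<\infty$ and $\rho\le1/4$, so that $\alpha\ge3/4$. Write $v=\mathrm{Var}_W\phi$. The bounds $u\le2f$, $u\le q$ and (A.2) give, respectively,

$$\mathrm{Var}_{Q'}\phi\le\tfrac83v,\qquad D(Q'\|Q)\le\log\tfrac1\alpha\le\tfrac43\rho,\qquad(Q'\phi-W\phi)^2\le\tfrac{32}9\rho v.$$

The gate has two components, which use independent randomness.

*Veto.* The seed contains independent samples $S_1,S_2,\dots$ from $Q$. Let $J$ be the first accepted index, so that $S_J\sim Q'$. The device sends $J-1$ in unary if $J>1$, and nothing otherwise. This happens with probability at most $\rho$ and uses $(1-\alpha)/\alpha\le4\rho/3$ expected bits.

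*Correction.* This component is omitted if $\rho=0$. Choose $N=2^j$ with $1/(2\rho)<N\le1/\rho$. The seed contains an integer $G$ with $\Pr(G\ge i)=2^{-i}$ for $i\ge0$. If $G<j$, nothing is sent. Otherwise the device sends $G-j$ in unary, which takes two bits in conditional expectation and reveals $N$. It then conveys independent samples from $W^{\otimes N}$ and $(Q')^{\otimes N}$, using the reference $Q^{\otimes N}$. The seed holds two independent public sequences for every possible $N$. Let $\hat W$ and $\hat Q'$ be the empirical measures of the two blocks.

The correction is sent with probability $1/N<2\rho$. Its expected length is at most

$$\frac1N\big(2+(3ND+3)+(4N\rho+3)\big)\le3D+20\rho.$$

Set $\mu=\delta_{S_J}+N\,\mathbf 1\{G\ge j\}(\hat W-\hat Q')$. This has mass one and is determined by the local transcript. The mean of $\mu\phi$ is $W\phi$. By independence of the two components,

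$$\mathrm{Var}(\mu\phi)\le\mathrm{Var}_{Q'}\phi+N(W\phi-Q'\phi)^2+v+\mathrm{Var}_{Q'}\phi\le\tfrac{89}9v<10v.$$

Finally, run ten independent copies of this gate and average their measures. The result is valid. Their messages are bundled into one transmission, with ten bits indicating which copies are active. Since $\rho\le2D$, the activation probability and the expected payload are both $O(D)$. ∎

### A.5 Proof of Theorem 4.2

Draw $Z$ independently of the protocol given $X$. Fix an order of the devices and divide it into consecutive rounds. Suppose device $k$ acts after the rounds occupied by a set $A$ of devices. It uses a gate from Theorem 4.1, with reference $Q_k$ equal to the conditional law of $Z_k$ given the local transcripts $T_A$. Lemma A.1 gives domination.

Since $T_A-X-Z_k$ is a Markov chain,

$$\mathbb E\,D\big(W_k(\cdot|X_k)\,\|\,Q_k\big)=I(X;Z_k\mid T_A)=I(X;Z_k)-I(T_A;Z_k).$$

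All terms are finite because $I(X;Z_k)\le I_{\rm joint}$. The initial segment $T_A$ dominates $Z_A$. Lemma 3.1(b), applied with *target* $Z_k$, gives $I(T_A;Z_k)\ge I(Z_A;Z_k)$. Therefore

$$I(X;Z_k\mid T_A)\le I(X;Z_k)-I(Z_A;Z_k)=I(X;Z_k\mid Z_A).\tag{A.3}$$

By Theorem 4.1, it remains to sum these divergences and multiply by $4$ or $C$.

**One device per round.** By the chain rule, the right sides of (A.3) sum to $I_{\rm joint}$.

**$r$ rounds.** Put a uniformly random order $\sigma$ in the seed. Domination holds for each order with the same conditional mean, so it holds for the mixture. Define

$$a_j=\mathbb E_\sigma\,I\big(X;Z_{\sigma(j)}\mid Z_{\sigma(1)},\dots,Z_{\sigma(j-1)}\big).$$

Then $\sum_ja_j=I_{\rm joint}$. The middle expression in (A.3) is nonincreasing in $A$. By symmetry, $a_j$ is therefore nonincreasing in $j$, as in Han (1978).

Let $n_0=0$ and $n_t=\lfloor K^{t/r}\rfloor$ for $1\le t\le r$. Assign positions $n_{t-1}+1,\dots,n_t$ to round $t$. By (A.3) and symmetry, the expected total divergence is at most

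$$\sum_{t=1}^r(n_t-n_{t-1})\,a_{n_{t-1}+1}.$$

We claim that this is at most $K^{1/r}\sum_ja_j$. A nonnegative nonincreasing sequence is a nonnegative combination of the sequences $a_j=\mathbf 1\{j\le m\}$, so it suffices to check those. For such a sequence the sum equals $n_t$, where $t$ is the last round with $n_{t-1}<m$. Then

$$n_t\le K^{1/r}K^{(t-1)/r}\le K^{1/r}(n_{t-1}+1)\le K^{1/r}m,$$

which proves the claim.

**A mismatched model.** Assume $D(P\|P')<\infty$. The $K$-round protocol now uses $Q_k'$, the law of $Z_k$ given $T_{<k}$ under $P'$. Let $Q_k$ be the corresponding law under $P$. Domination and (A.3) hold for any references. Under $P$,

$$\mathbb E\,D\big(W_k(\cdot|X_k)\,\|\,Q_k'\big)=I(X;Z_k\mid T_{<k})+\mathbb E\,D(Q_k\|Q_k').$$

Given $T_{<k}$, apply Lemma 3.1(b) to the single gate $k$ and the two posterior laws of $X_k$. This gives

$$D(Q_k\|Q_k')\le D\big(P_{T_k|T_{<k}}\,\|\,P'_{T_k|T_{<k}}\big).$$

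By the chain rule and data processing, the expectations of these terms sum to at most $D(P_T\|P'_T)\le D(P\|P')$. ∎

### A.6 Proof of Theorem 4.3

We turn the block code into an encoder by conditioning on latent variables, as in Wagner and Anantharam (2008). For (a), take $V$ constant. Attach to each instance $(X^{(j)},Y^{(j)})$ a variable $V^{(j)}$ drawn from the law of $V$ given $X=X^{(j)}$. Let $F$ denote the tuple of messages of the block code.

The seed $\Omega$ consists of a uniform index $i\in\{1,\dots,n\}$ and the latent variables $V^{(-i)}$ of the other instances. Device $k$ places its true observation in position $i$. For each $j\ne i$, it privately draws $X_k^{(j)}$ from its conditional law given $V^{(j)}$. It lets $Z_k$ be the resulting block-code message.

Given $\Omega$, this is an encoder. By conditional independence, $(X,Y,Z)$ given $i$ has the law of $(X^{(i)},Y^{(i)},F)$. The decoder's $i$-th prediction therefore has expected loss $\ell$, averaged over $\Omega$.

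For each $i$,

$$I(X^{(i)};F\mid V^{(-i)})\le I(V^{(i)};F\mid V^{(-i)})+I(X^{(i)};F\mid V^{(1)},\dots,V^{(n)}).$$

The first term is at most $I(X;V)$ by data processing. The $X^{(i)}$ are independent given all the latent variables, so the second terms sum over $i$ to at most $H(F)\le nR$. Hence $I(X;Z\mid\Omega)\le R+I(X;V)$.

For (b), apply Theorem 4.2 with $r=\lceil\log_2K\rceil$ to each value of $\Omega$, and then Lemma 3.1(a). For (a), the pairs $(X_k,Z_k)$ are independent given $\Omega$. So $I_{\rm sum}=I_{\rm joint}$, and Theorem 4.1 applies instead. ∎

### A.7 Proofs of Theorems 5.1 and 5.2

In these examples each device holds one bit. Condition on the seed and all private coins. Call a device *probed* in a round if, given the history, it would transmit for at least one value of its bit. The behavior of an unprobed device does not depend on its bit. A probed device whose bit is conditionally uniform transmits with probability at least $1/2$. All bounds are averaged over the coins at the end.

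**Theorem 5.1.** Place the devices at the leaves of a complete $L$-ary tree of depth $r$. Draw a uniform root-to-leaf path $v_0,\dots,v_r$ and independent uniform bits $a_0,\dots,a_r$. A leaf receives $a_j$ if its deepest ancestor on the path is $v_j$, where a leaf counts as its own ancestor. Let $Y=a_r$. Then

$$H(X)\le\log K+(r+1)\log2\le3\log K.$$

To recover $Y$ from $X$, start at the root. If all leaves below the current vertex agree, their value is $Y$. Otherwise, since $L\ge3$, exactly one child subtree has a pattern different from all the others. It contains the path, so descend to it and repeat.

Let $G_t=(v_1,\dots,v_t,a_0,\dots,a_{t-1})$. This determines the bits of all devices outside the subtree of $v_t$. Let $F_t$ be the event that, for every $s\le t$, no device in the subtree of $v_s$ is probed in round $s$. By induction, $G_t$ determines whether $F_t$ occurs, and on $F_t$ it determines the first $t$ rounds of the transcript.

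Condition on a value of $G_{t-1}$ for which $F_{t-1}$ holds. Suppose $m$ devices below $v_{t-1}$ are probed in round $t$. Their bits are each uniform, so the round has at least $m/2$ expected activations. The child $v_t$ is uniform, so $F_t$ fails with probability at most $m/L$. Summing over rounds gives $\Pr(F_r)\ge1-2B/L$.

On $F_r$ the transcript is determined by $G_r$, which is independent of $Y$. The error is therefore at least $\Pr(F_r)/2\ge1/2-B/L$. ∎

**Theorem 5.2(a) and (b).** Direct calculation gives $I=K(\theta^2/2+O(\theta^4))$ and $I\le K\theta^2$. Let $A$ be the set of devices ever probed. A bit is conditionally uniform when it is first probed, so $\mathbb E|A|\le2B$. Given the coins, $A$ and $X_A$, the transcript is determined and the remaining bits are independent and uniform.

For (a), take $Y=K^{-1/2}\sum_kX_k$. Its squared-error risk from $Z$ is $1-\theta^2$. Its risk from $T$ is at least $1-\mathbb E|A|/K$. Lemma 3.1(a) forces $2B\ge K\theta^2$.

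For (b), unprobed coordinates contribute zero in expectation to $\sum_kX_k\hat Z_k$. Hence

$$K\theta=\mathbb E\sum_kX_k\hat Z_k\le\mathbb E|A|\le2B,$$

and $K\theta\ge\sqrt{KI}$.

**Theorem 5.2(c).** Divide the devices into $K/2$ pairs. Pair $i$ holds $(U_i,U_i\oplus\xi_i)$, where the $U_i$ are independent uniform bits. Independently, $\xi$ is zero with probability $1/2$ and is otherwise a uniformly random coordinate vector. Let $Y=\mathbf 1\{\xi\ne0\}$.

Körner and Marton (1979) show that the modulo-two sum of two such memoryless sources can be recovered with vanishing block error, whenever each encoder's rate exceeds the entropy of the sum. Here $\Pr(\xi_i=1)=1/K$, so $H(\xi_i)<(1+\log K)/K$. Applying their code to every pair recovers $Y$ at sum rate $1+\log K$.

Now consider a gated protocol, and let $A$ be the set of pairs containing a probed device in the run with $\xi=0$. That run has at most $2B$ expected activations. The first probe of a pair causes a transmission with probability at least $1/2$, so $\mathbb E|A|\le4B$.

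Couple this run with the run in which $\xi$ marks a uniform pair, using the same coins and the same $U_i$. The transcripts agree unless the marked pair lies in $A$, which has probability at most $8B/K$. The classification error is thus at least $(1-8B/K)/2$. Error at most $1/4$ requires $B\ge K/16$. ∎
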